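# The Posterior of the Entropy at Unknown Cardinality: A Closed Form for Every Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of possible outcomes is unknown, the NSB entropy estimator has a closed form mean and variance, provided that the sample has few coincidences. We remove this restriction and find the whole posterior. For every sample of size $N$ with at least one coincidence, it lies within Wasserstein distance $O(\ln N/N)$ of an explicit log-gamma law convolved with a Gaussian. The order of this error is optimal. We also bound the dependence on the assumed cardinality, uniformly in the sample, and find by how much the estimate can exceed the true entropy of an arbitrary distribution.

## 1 Introduction

The entropy $S$ of a discrete variable is easy to estimate once each of its $K$ outcomes, or bins, has been seen many times. Often, however, the number of samples $N$ is much smaller than $K$, and $K$ itself is unknown. No method is then accurate for all distributions, since the worst case requires of order $K/\ln K$ samples [1, 2]. Something has to be assumed. A widely used choice is the prior of Nemenman, Shafee, and Bialek (NSB), which is nearly flat in $S$ [3].

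Nemenman [4] found that the NSB estimate has a limit as $K\to\infty$. If the sample contains a small number $\Delta\ge1$ of coincidences, he obtained the posterior moments
$$
\widehat S\approx C_\gamma-\ln2+2\ln N-\psi_0(\Delta),\qquad \widehat{(\delta S)^2}\approx\psi_1(\Delta), \tag{1}
$$
where $C_\gamma$ is Euler's constant and $\psi_m$ are the polygamma functions. This is a Bayesian counterpart of Ma's coincidence count [5]. For larger $\Delta$, Ref. [4] gives a saddle point expansion in powers of $\Delta/N$.

Archer, Park, and Pillow [6] identified the limit with a mixture of Dirichlet processes and extended it to Pitman–Yor priors (see also [7]). They compute the moments by quadrature and the posterior law by simulation. Hernández, Roman, and Nemenman [8] approximated the integrands by functions of a few statistics of the data, and checked the accuracy numerically. Asymptotic normality of the posterior of $S$ is known for well sampled variables [9]. We know of no closed form that covers all of these regimes, and of no error bound for Eq. (1) that is uniform in the data.

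We will show that, for every sample with a coincidence, the limiting posterior of $S$ is that of
$$
\text{const}-B\ln G+\Sigma Z
$$
up to an error $O(\ln N/N)$. Here $G$ is a gamma variable with shape $\Delta$, $Z$ is an independent standard normal, and the coefficients are explicit. Equation (1) is the special case of the first two moments at small $\Delta$, and it misses by more than its own error bar once $N^{2/3}\ll\Delta\ll N$. The precise statement is the Theorem of Sec. 5.

## 2 Summary of the NSB posterior

Let $n_i$ be the count in bin $i$ and $K_1$ the number of occupied bins. Put $\Delta=N-K_1$ and $\delta=\Delta/N$. Throughout, $N\ge40$, $\Delta\ge1$, and $K\ge2$. We write $H_n=\psi_0(n+1)+C_\gamma$ for the harmonic numbers, and
$$
L=\max_iH_{n_i},\qquad 1\le L\le1+\ln N .
$$
The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute unless we say otherwise, and $y_\pm=\max(\pm y,0)$. The Wasserstein distance $W_p$ is the smallest $L^p$ distance between two variables with given laws. Two means differ by at most $W_1\le W_2$, and two standard deviations by at most $W_2$.

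The NSB prior [3] draws the distribution $\mathbf q$ from the symmetric Dirichlet law with parameter $\beta$. With $\kappa=K\beta$, it is flat in the a priori mean entropy $\xi=\psi_0(\kappa+1)-\psi_0(\beta+1)$. Given $\beta$ and the data, $\mathbf q$ is Dirichlet with parameters $a_i=n_i+\beta$. The posterior of $\beta$ is proportional to
$$
\frac{\Gamma(\kappa)}{\Gamma(N+\kappa)}\prod_{i=1}^K\frac{\Gamma(n_i+\beta)}{\Gamma(\beta)}\,d\xi .
$$
We denote by $S_K$ the entropy $-\sum q_i\ln q_i$ under this posterior.

We use the variable $u=1/\kappa$. Let $g(u)=\psi_1(1+1/u)/u$, so that $|d\xi|=[g(u)-g(Ku)]\,du/u$. Let $J$ be the list $(1,1,2,3,\dots,N-1)$. The posterior density of $u$ is $\rho_K\propto\omega_K\rho^0_K$, where
$$
\rho_K^0(u)\propto\frac{\prod_i\prod_{m=1}^{n_i-1}\left(u+\frac1{mK}\right)}{\left(u+\frac1K\right)\prod_{j\in J}(1+ju)},\qquad
\omega_K(u)=[g(u)-g(Ku)](1+u)(1+\beta). \tag{2}
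$$
The numerator has $\Delta$ factors, and one of them cancels $u+1/K$. As $K\to\infty$ these expressions tend to
$$
\rho^0_\infty\propto \frac{u^{\Delta-1}}{\prod_{j\in J}(1+ju)},\qquad \omega_\infty=(1+u)g(u).
$$

The weights satisfy
$$
1\le\omega_\infty\le2,\quad \left|\frac{d\ln\omega_\infty}{d\ln u}\right|\le\min(u,1),\quad 0\le\omega_K\le C,\quad|\omega_K-\omega_\infty|\le C\left(\beta+\frac1K\right). \tag{3}
$$
Indeed, $1/z<\psi_1(z)<1/(z-\frac12)$ gives $1/(1+u)\le g\le2/(2+u)$, and hence the first bound. The representation $g(u)=\int_0^\infty e^{-t}\,ut/(e^{ut}-1)\,dt$ gives $-\frac12\le dg/du\le0$. Since $ug(u)$ increases, $0\le-d\ln g/d\ln u\le\min(u,1)$, and the second bound follows. For the last two, use $(1+u)g(Ku)\le2(\beta+1/K)$ if $\beta\le1$, and $g(u)-g(Ku)\le1/(2\beta)$ if $\beta>1$.

## 3 Calculation of the posterior

The entropy fluctuates at fixed $u$, and $u$ is itself uncertain. We treat the two effects in turn.

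**Fluctuations at fixed $u$.** Put $A=N+\kappa$ and
$$
\bar\psi=\sum_i\frac{a_i}A\psi_0(a_i+1),\qquad b_i=\bar\psi-\psi_0(a_i+1),\qquad r(a)=(a+1)\psi_1(a+1)-1,
$$
$$
m_K(u)=\psi_0(A+1)-\bar\psi,\qquad \sigma_K^2(u)=\frac1{A^2}\sum_ia_i\left[b_i^2+r(a_i)\right]. \tag{4}
$$
Here $m_K$ is the conditional mean of the entropy [10]. The numbers $\psi_0(a_i+1)$ lie in an interval of length $L$, so $|b_i|\le L$. Also $\frac1{2(a+1)}\le r(a)\le\frac1{a+1}$. Thus $\sigma_K^2\le2L^2/A$.

Write $q_i=T_i/T$, where the $T_i$ are independent gamma variables with shapes $a_i$. Their sum $T$ is independent of $\mathbf q$. Let $f(t)=t(1+\bar\psi-\ln t)$ and $Y=\sum_if(T_i)$. The gamma moments give $\operatorname{Var}f(T_i)=a_i[b_i^2+r(a_i)]$, so $\operatorname{Var}Y=A^2\sigma_K^2$. We have the identity
$$
Y=T(S-m_K)+R,\qquad R=T\,[1+\psi_0(A+1)-\ln T].
$$
Since $|R-A|\le T/A+(T-A)^2/A$, the variance of $R$ is at most $C$. The two terms are uncorrelated, so
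$$
A^2\sigma_K^2=A(A+1)\operatorname{Var}S+\operatorname{Var}R .
$$
In particular, $\operatorname{Var}S\le\sigma_K^2$. Using the independence of $T$ and $S$ once more,
$$
\|Y-EY-A(S-m_K)\|_2\le\sqrt A\,\sigma_K+C\le CL .
$$

Next we show that $Y$ is nearly Gaussian. We use the following result of Ledoux, Nourdin, and Peccati [11, Prop. 3.1]. If $E[(Y-EY)\phi(Y)]=E[\tau\phi'(Y)]$ for all smooth $\phi$ with bounded derivative, then the squared $W_2$ distance from $Y$ to the Gaussian with the same mean and variance is at most $\operatorname{Var}\tau/\operatorname{Var}Y$.

A standard way to construct $\tau$ is Hoeffding's covariance identity [12]. For a gamma variable with shape $a$ and distribution function $F$, it reads
$$
\operatorname{Cov}(f,h)=\iint f'(s)h'(t)\,[F(s\wedge t)-F(s)F(t)]\,ds\,dt .
$$
The kernel is nonnegative, and each of its marginals is $a$ times the gamma density with shape $a+1$. So the covariance equals $aE[f'(\tilde U)h'(U)]$ for a pair $(U,\tilde U)$ of gamma variables with shape $a+1$.

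Take $a=a_i$, and set $\ell(t)=\ln t-\psi_0(a+1)$ and $\tilde\ell(t)=E[\ell(\tilde U)\mid U=t]$. Then $f'=b_i-\ell$. Since $aE\,h(U)=E[T_ih(T_i)]$, applying the identity to one $T_i$ at a time shows that we may take $\tau=\sum_i\tau_i$, with
$$
\tau_i=T_i\,[b_i-\ell(T_i)]\,[b_i-\tilde\ell(T_i)].
$$
The $k$th cumulant of $\ell(U)$ is $\psi_{k-1}(a+1)$ for $k\ge2$. With Jensen's inequality this gives $\|\tilde\ell(U)\|_8\le\|\ell(U)\|_8\le C/\sqrt{a+1}$. By Hölder's inequality,
$$
E[T_i^2(\ell+\tilde\ell)^2]=aE[U(\ell+\tilde\ell)^2]\le Ca,\qquad E[T_i^2\ell^2\tilde\ell^2]=aE[U\ell^2\tilde\ell^2]\le\frac{Ca}{a+1}.
$$
Therefore
$$
\operatorname{Var}\tau_i\le Ca_i\left[b_i^4+b_i^2+\frac1{a_i+1}\right]\le CL^2\operatorname{Var}f(T_i).
$$
The $\tau_i$ are independent, so $\operatorname{Var}\tau\le CL^2\operatorname{Var}Y$.

At fixed $u$ the entropy is thus within $CL/A$ of $m_K+\sigma_KZ$, where $Z$ is standard normal. Averaging over $u$, we get for every $K$ and every sample
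$$
W_2(S_K,\tilde S_K)\le\frac{CL}N,\qquad \tilde S_K=m_K(u)+\sigma_K(u)Z,\quad u\sim\rho_K . \tag{5}
$$

**The limit of large $K$.** The unnormalized density $\omega_K\rho_K^0$ in Eq. (2) is at most $C(1+u)^{-2}$. Also $0\le m_K\le\psi_0(A+1)+C_\gamma$, and $\sigma_K$ is bounded. By dominated convergence, $\tilde S_K$ converges in law and in second moment, hence in $W_2$, to $\tilde S_\infty=m_\infty(u)+\sigma_\infty(u)Z$ with $u\sim\rho_\infty$. By the variance identity above, the mean and the variance of $S_K$ converge too. We call their limits $\widehat S$ and $\widehat{(\delta S)^2}$.

To write $m_\infty$ and $\sigma_\infty$ explicitly, put $w=N/(N+\kappa)$ and
$$
\bar H=\sum_i\frac{n_i}NH_{n_i},\qquad Q=\sum_i\frac{n_i}N\left[(H_{n_i}-\bar H)^2+r(n_i)\right]. \tag{6}
$$
Equation (4) gives $m_\infty=M(w)+O(1/N)$ and $\sigma_\infty=\Sigma(w)$, where
$$
\begin{aligned}
M(w)&=C_\gamma+\ln(N/w)-w\bar H,\\
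N\Sigma^2(w)&=w^2Q+w^2(1-w)\bar H^2+\left(\tfrac{\pi^2}6-1\right)w(1-w).
\end{aligned}\tag{7}
$$
From now on, primes on functions of $u$ or $w$ denote derivatives in $\ln u$. Then $w'=w(1-w)$, and
$$
M'=-(1-w)(1+w\bar H),\qquad|M''|\le2Lw(1-w),\qquad|\Sigma'|\le CL\sqrt{w(1-w)/N}. \tag{8}
$$
For the last bound, view $\sqrt N\,\Sigma$ as the length of a vector with three components and differentiate each one, using $\bar H\le L$ and $Q\le2L^2$.

**Comparing two peaked densities.** Ordinary saddle point integration needs a narrow peak, and the posterior of $\ln u$ is wide when either $\Delta$ or $K_1$ is small. We use the following substitute.

Let $D\ge1$. Call a smooth density on the line *$D$-regular* if it is proportional to $\omega e^{-\Phi}$, where $1\le\omega\le2$, $\Phi$ is convex, and, for fixed absolute constants $c_0,C_0$,
$$
\Phi'(y)\operatorname{sgn}y\ge c_0D\min(|y|,1)\ \text{ for }|y|\ge C_0/\sqrt D,\qquad\Phi'(C_0)\ge5 . \tag{9}
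$$
On each side beyond $C_0/\sqrt D$, the law $e^{-\Phi}$ is stochastically closer to zero than the law whose logarithmic slope equals these lower bounds. The latter has Gaussian decay on the scale $D^{-1/2}$, followed by exponential decay whose rate on the far right is at least 5. Hence
$$
\left\|(1+Dy^2)e^{2y_+}\right\|_2\le C,\qquad Ee^{c|y|}\le C . \tag{10}
$$
A log-concave law on the line satisfies $\operatorname{Var}h\le12\operatorname{Var}(y)\,\|h'\|_2^2$ [13]. The bounded factor $\omega$ changes only the constant. So every $D$-regular density satisfies $\operatorname{Var}h\le(C/D)\|h'\|_2^2$.

We claim that, for two $D$-regular densities $\pi_0,\pi_1$ and $\varphi=\ln(\pi_1/\pi_0)$,
$$
|\varphi'(y)|\le\theta\,(1+Dy^2)e^{2y_+}\ \text{ for all }y\quad\Longrightarrow\quad W_2(\pi_0,\pi_1)\le C\theta/D . \tag{11}
$$
We bound the length of a path between them, in the spirit of Ref. [14]. The densities $\pi_t\propto\pi_0e^{t\varphi}$, $0\le t\le1$, are all $D$-regular. As $t$ changes, the quantile located at $y$ moves with velocity $v_t(y)=\operatorname{Cov}_t(1_{(y,\infty)},\varphi)/\pi_t(y)$. For any $h$ with bounded, compactly supported derivative,
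$$
E_t[v_th']=\operatorname{Cov}_t(h,\varphi)\le\frac CD\|h'\|_2\|\varphi'\|_2 .
$$
By Eq. (10), $\|v_t\|_2\le C\theta/D$. Integrating over $t$ proves Eq. (11).

**The posterior of $u$.** Let $p(t)=tu/(1+tu)$, so that $p(N)=w$, and define
$$
X=\int_0^Np\,dt=N\left[1+\frac{(1-w)\ln(1-w)}w\right],\qquad X'=\int_0^Np(1-p)\,dt=Nw-X . \tag{12}
$$
We will use
$$
\frac{Nw}2\le X\le Nw,\quad\frac{Nw(1-w)}2\le X'\le\min(X,N-X),\quad|X''|\le X',\quad c\le\frac{NX'}{X(N-X)}\le C . \tag{13}
$$
The first three follow from the integrals, with $wt/N\le p\le w$ and $X''=\int p(1-p)(1-2p)\,dt$. The last ratio is a positive continuous function of $w$ alone, and it tends to 1 at both ends of $(0,1)$.

Define $u_0$, and with it $w_0$ and $\kappa_0=1/u_0$, by $X=\Delta$. Equivalently,
$$
\frac{1-w_0}{w_0}\ln\frac1{1-w_0}=\frac{K_1}N,\qquad\text{or}\qquad\kappa_0\ln\left(1+\frac N{\kappa_0}\right)=K_1 . \tag{14}
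$$
This is the continuum version of the saddle point equation of Ref. [4], and $\kappa_0$ is Fisher's diversity index [15]. Put
$$
y=\ln(u/u_0),\qquad D=\min(\Delta,K_1),\qquad V=Nw_0-\Delta,\qquad s=\sqrt{\Delta/V}.
$$
By Eq. (13), $cD\le V\le D$, $X\le\Delta e^{y_+}$, and $N-X\le K_1e^{y_-}$.

Under $\rho_\infty$ the density of $y$ is proportional to $\omega_\infty e^{-\Phi}$, where $\Phi'=\sum_{j\in J}p(j)-\Delta$ is increasing. Comparing the sum with the integral, we get
$$
|\Phi'-(X-\Delta)|\le\min(w,N-X)\le\min(1,X,N-X). \tag{15}
$$
The bound by $w$ holds because $p$ increases from 0 to $w$. The bound by $N-X$ follows from $0\le\sum_J[1-p(j)]\le2(N-X)$.

Suppose first that $\Delta\le N/2$, so that $D=\Delta$. The last bound in Eq. (13) says that $\ln[X/(N-X)]$ has a slope between $c$ and $C$. Therefore, for a large constant $C_1$:

- if $y\le-C_1$, then $X\le D/4$;
- if $y\ge C_1$, then $X\ge\min(11D,3N/4)$, so that $X-\Delta\ge\max(10,D/2)$;
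- if $|y|\le C_1$, then $|X-\Delta|\ge cD|y|$.

For a large $C_0$, the error in Eq. (15) is at most $|X-\Delta|/2$ in all three ranges once $|y|\ge C_0/\sqrt D$. So the density of $y$ is $D$-regular.

We compare it with the density of $s\ln(G/\Delta)$, where $G$ is gamma with shape $\Delta$. Minus the logarithmic derivative of that density is $(\Delta/s)(e^{y/s}-1)$. Let $p_0$ be $p$ at $y=0$. Then $p_0\le w_0\le2\delta$, and $\Delta-V=\int p_0^2\,dt\le2\delta\Delta$. Thus $1\le s\le1+C\delta$, and this density is $D$-regular too.

The function $\chi(y)=X-\Delta-(\Delta/s)(e^{y/s}-1)$ has $\chi(0)=\chi'(0)=0$. Moreover,
$$
|X''-X|\le3\int p^2dt,\qquad \Delta e^y-X=(e^y-1)\int pp_0\,dt,\qquad|s^{-3}e^{y/s}-e^y|\le C\delta e^{2y_+}.
$$
Together these give $|\chi''|\le C\delta\Delta e^{2y_+}$, and so $|\chi|\le C\delta\Delta y^2e^{2y_+}$. The remaining terms in the logarithmic derivative come from Eqs. (3) and (15), and they are at most $3w\le6\delta e^{y_+}$. Hence Eq. (11) applies with $\theta=C\delta$.

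Now let $\Delta>N/2$, so that $D=K_1$. The same regularity argument, with $X$ and $N-X$ exchanged, shows that the density of $-y$ is $D$-regular. Since $|X''|\le De^{y_-}$, Eq. (11) with $\theta=C$ gives $W_2(y,Z/\sqrt V)\le C/D$. It also gives $W_2(\ln(G/\Delta),Z/\sqrt\Delta)\le C/\Delta$, because there the logarithmic derivatives differ by $\Delta(e^y-1-y)$. Multiplying the last bound by $s$ turns it into $C/\sqrt{\Delta V}\le C/D$.

In both cases we have proved
$$
W_2\big(y,\;s\ln(G/\Delta)\big)\le C\delta/D . \tag{16}
$$

## 4 How large must $K$ be?

In practice one replaces an unknown $K$ by an upper bound. Reference [4] puts the resulting correction at $O(1/K)$. The coefficient, however, depends strongly on the sample. We will see that the correction is controlled by
$$
\epsilon=\frac{N^2}{\Delta K}.
$$
Assume that $\epsilon$ is below a small absolute constant. In particular, $N/K\le1/8$.

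Let $u_K\sim\rho_K^0$ and $u_\infty\sim\rho^0_\infty$. By Eq. (2), the ratio $\rho^0_K/\rho^0_\infty$ is nonincreasing. The ratio of $\rho_K^0$ to the density of $(1-N/K)u_\infty-1/K$ is proportional to
$$
1_{u>0}\,\prod_i\prod_{m=1}^{n_i-1}\frac{u+1/(mK)}{u+1/K}\ \prod_{j\in J}\frac{1+ju-(N-j)/K}{1+ju},
$$
and every factor here is nondecreasing. A monotone density ratio orders the quantiles. Coupling the two variables through their quantiles, we get
$$
(1-\eta)u_\infty\le u_K\le u_\infty,\qquad\eta=\frac{N+1/u_\infty}K . \tag{17}
$$

Under this coupling,
$$
\begin{aligned}
|m_K(u_K)-m_\infty(u_\infty)|+|\sigma_K(u_K)-\sigma_\infty(u_\infty)|&\le CL\,[\ln(1+\eta)+1/N],\\
|\omega_K(u_K)-\omega_\infty(u_\infty)|&\le C\ln(1+\eta).
\end{aligned}\tag{18}
$$
To see this, suppose first that $\eta\le1/4$. Then $\beta=1/(Ku_K)\le2\eta$. At fixed $u$, passing from $K$ to $\infty$ moves at most a fraction $\beta$ of the weights $a_i/A$ from occupied to empty bins. It changes each $\psi_0(a_i+1)$ and $r(a_i)$ by $O(\beta)$. By Eq. (4), $m$ changes by $O(L\beta)$ and $A\sigma^2$ by $O(L^2\beta)$. So $\sigma$ changes by at most $CL\sqrt{\beta/N}\le CL(\beta+1/N)$. It remains to move $\ln u$ by $O(\eta)$, which is controlled by Eq. (8). The bound on the weights follows from Eq. (3).

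If $\eta>1/4$, then $\beta\ge1/8$, and
$$
\ln K\ge m_K\ge\ln\kappa-\psi_0(\beta+1)-L\ge\ln K-CL .
$$
Also $m_\infty(u_\infty)=\ln(K\eta)+O(L)$, both $\sigma$'s are $O(L)$, and both weights are bounded. Thus Eq. (18) holds in this case as well.

Now let $h$ be any 1-Lipschitz function with $h(M(w_0))=0$. For finite and infinite $K$ alike,
$$
E\,h(\tilde S_K)=\frac{E\left[\omega_K(u_K)\,h\big(m_K(u_K)+\sigma_K(u_K)Z\big)\right]}{E\,\omega_K(u_K)} .
$$
For $K=\infty$ the denominator is at least 1. The conditional mean of $|h|$ is then at most $CL(1+|y|)$, where $y=\ln(u_\infty/u_0)$. By Eq. (18) and the Kantorovich duality,
$$
W_1(\tilde S_K,\tilde S_\infty)\le CL\left(\frac1N+\mathcal E\right),\qquad\mathcal E=E[(1+|y|)\ln(1+\eta)],
$$
provided that $\mathcal E$ is small.

Since $\sum_Jj\le N^2/2$, the variable $u_\infty$ is stochastically larger than $2G/N^2$. So $\eta$ is stochastically smaller than $\epsilon(1+\Delta/G)$. Also $Ee^{c|y|}\le C$ by Eq. (10).

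For $\Delta\ge2$ we have $\|\eta\|_{3/2}\le C\epsilon$, and Hölder's inequality gives $\mathcal E\le C\epsilon$. For $\Delta=1$ we have $E\ln(1+\eta)\le C\epsilon\ln(1/\epsilon)$. The region $|y|>C\ln(1/\epsilon)$ contributes $O(\epsilon)$ by the Cauchy–Schwarz inequality, so $\mathcal E\le C\epsilon\ln^2\epsilon$. Therefore
$$
W_1(\tilde S_K,\tilde S_\infty)\le CL\left(\frac1N+\epsilon\right), \tag{19}
$$
with $\epsilon\ln^2\epsilon$ in place of $\epsilon$ when $\Delta=1$.

## 5 The closed form for unknown $K$

We can now assemble the pieces. Let $y_*=y_+$ if $\Delta\le N/2$, and $y_*=y_-$ otherwise. By Eq. (13), $w(1-w)\le2De^{y_*}/N$. Equations (8) and (10) then give, under $\rho_\infty$,
$$
\|M(w)-M(w_0)-M'(w_0)y\|_2+\|\Sigma(w)-\Sigma(w_0)\|_2\le CL/N .
$$
By Eq. (16), replacing $y$ with $s\ln(G/\Delta)$ in the linear term costs at most
$$
C|M'(w_0)|\,\frac\delta D\le CL\,\frac{(1-w_0)w_0}D\le \frac{CL}N .
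$$
So $\tilde S_\infty$ is within $CL/N$ of the variable $S^*$ defined below, in the $W_2$ distance. Together with Eqs. (5) and (19), this proves our main result.

**Theorem.** *Take any sample of size $N\ge40$ with $\Delta\ge1$ coincidences. Let $w_0$ solve Eq. (14), and let $\bar H$ and $\Sigma$ be given by Eqs. (6, 7). Let $G$ be gamma distributed with shape $\Delta$, let $Z$ be an independent standard normal, and put*
$$
\begin{gathered}
S^*=C_\gamma+\ln\frac N{w_0}-w_0\bar H-B\ln\frac G\Delta+\Sigma(w_0)Z,\\
B=(1-w_0)(1+w_0\bar H)\sqrt{\frac{\Delta}{Nw_0-\Delta}} .
\end{gathered}\tag{20}
$$
*There are absolute constants $c,C>0$ such that*
$$
\limsup_{K\to\infty}W_2(S_K,S^*)\le\frac{CL}N . \tag{21}
$$
*Moreover, for every finite $K$ with $\epsilon=N^2/(\Delta K)\le c$,*
$$
W_1(S_K,S^*)\le CL\left(\frac1N+\epsilon\right), \tag{22}
$$
*with $\epsilon\ln^2\epsilon$ in place of $\epsilon$ when $\Delta=1$. In particular, the limiting NSB estimate and its error bar are*
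$$
\begin{aligned}
\widehat S&=C_\gamma+\ln\frac N{w_0}-w_0\bar H+B\,[\ln\Delta-\psi_0(\Delta)]+O(L/N),\\
\Big[\widehat{(\delta S)^2}\Big]^{1/2}&=\left[B^2\psi_1(\Delta)+\Sigma^2(w_0)\right]^{1/2}+O(L/N).
\end{aligned}\tag{23}
$$

The root of Eq. (14) is explicit too. With $k=K_1/N$, it is $w_0=1+k/\mathrm W_{-1}(-ke^{-k})$, where $\mathrm W_{-1}$ is the lower branch of Lambert's function.

The standard deviation of $S^*$ is at least $c\sqrt{\min(\kappa_0,N)}/N$. This follows from the $B$ term if $\delta\le1/2$, and from the last term of Eq. (7) otherwise. So the error in Eq. (21) is negligible against the width of the posterior as soon as $\kappa_0\gg\ln^2N$ and $N$ is large.

**Few coincidences.** Suppose that the counts are bounded and $\delta\le1/2$. Then $w_0=2\delta-\frac43\delta^2+O(\delta^3)$, both $\bar H$ and $B$ are $1+O(\delta)$, and $\Sigma^2=O(\delta/N)$. Equation (23) becomes
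$$
\begin{aligned}
\widehat S&=C_\gamma-\ln2+2\ln N-\psi_0(\Delta)-\tfrac43\delta+O(\delta^2+1/N),\\
\widehat{(\delta S)^2}&=\psi_1(\Delta)\,[1+O(\delta)],
\end{aligned}\tag{24}
$$
with constants that depend on the bound on the counts. For fixed $\Delta$ this proves Eq. (1). It also shows where Eq. (1) stops working: the term $\frac43\delta$ overtakes the error bar $\Delta^{-1/2}$ when $\Delta$ is of order $N^{2/3}$.

**The order $L/N$ cannot be improved.** This is so even if the three coefficients in Eq. (20) are chosen freely. Take $K_1=\lfloor\ln n\rfloor$ bins with $n$ counts each. Let $K\to\infty$ and then $n\to\infty$. Then $L\sim\ln N$, $\kappa_0\to1$, and $D\to\infty$, so $\kappa\to1$ in probability by Eq. (10).

The total probability $q_*$ of the empty bins has a beta law given $\kappa$, and $Nq_*$ tends to a standard exponential variable. We have
$$
S=(1-q_*)S_{\rm occ}+q_*S_{\rm emp}-q_*\ln q_*-(1-q_*)\ln(1-q_*),
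$$
where $S_{\rm occ}$ and $S_{\rm emp}$ are the entropies within the occupied and the empty bins. The conditional mean of $S_{\rm emp}$ is at most $\psi_0(\kappa+1)+C_\gamma$. The entropy $S_{\rm occ}$ is at most $\ln K_1$, and its law does not depend on $\kappa$ as $K\to\infty$. Its variance is at most $K_1/N^2$, by the variance bound of Sec. 3 with all $b_i=0$.

Hence, after centering, $NS/\ln N$ tends to an exponential variable. But $\Delta\to\infty$, so any limit in law of variables $\alpha_0+\alpha_1\ln G+\alpha_2Z$ is Gaussian or constant. The distance from the posterior to all such laws is therefore at least $c\ln N/N$.

**The order $\epsilon$ is attained.** Fix $\Delta\ge2$, let all $n_i\le2$, and let $N,K\to\infty$ with $N^2/(2K)\to z_0>0$. Put $t=N^2u/2$ and $z=t+z_0$, so that $\beta\to z_0/(z-z_0)$. By Eqs. (2, 4), the density of $z$ tends to a multiple of
$$
z^{\Delta-1}e^{-z}\,(1+\beta)\,[1-\beta\psi_1(1+\beta)]\,1_{z>z_0},
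$$
and
$$
m_K-\ln(N^2/2)\to-\ln z+\ln(1+\beta)-\psi_0(1+\beta).
$$
The posterior mean converges accordingly, because $\prod_J(1+ju)\ge(1+t/N)^{(N-1)/2}$ and $m_K-\ln(N^2/2)$ is bounded by a multiple of $1+|\ln t|$.

Now let $z_0\to0$. The factor that multiplies the gamma density tends to 1, and $\ln(1+\beta)-\psi_0(1+\beta)$ tends to $C_\gamma$. Both deviations are bounded by $Cz_0/z$, and both are asymptotic to $-(\pi^2/6-1)z_0/z$. Since $E[1/G]=1/(\Delta-1)$ and $\operatorname{Cov}(1/G,-\ln G)=1/(\Delta-1)^2$, dominated convergence gives
$$
\lim\big(ES_K-\widehat S\,\big)\sim-\left(\frac{\pi^2}6-1\right)\frac{\Delta}{(\Delta-1)^2}\,z_0,\qquad z_0=\frac{\Delta\epsilon}2 . \tag{25}
$$

**How wrong can the estimate be?** So far we have described the estimator, and not its distance from the true entropy. Reference [4] warns about long tails, which can make the estimate arbitrarily too small. Since Eq. (23) holds for every sample, it also determines the worst error in the opposite direction, with no assumption on the distribution.

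Let the sample come from any distribution $\mathbf q$ on a countable set, and put $\lambda_i=Nq_i$. Expectations now refer to the sample. We have
$$
S(\mathbf q)=\ln N-\sum_iq_i\ln\max(\lambda_i,1)-\sum_iq_i\ln\min(\lambda_i,1).
$$
If $\nu_i$ is binomial with parameters $N-1$ and $q_i$, then $E\bar H=\sum q_iEH_{1+\nu_i}$. Also $EH_{1+\nu_i}\ge-\ln E\frac1{1+\nu_i}\ge\ln\lambda_i$. So the first sum is at most $E\bar H$. Next,
$$
E\Delta=\sum_iq_i\sum_{j=0}^{N-1}[1-(1-q_i)^j]\ge cN\sum_iq_i\min(\lambda_i,1).
$$
By Jensen's inequality, the second sum is at most $\ln E\delta+C$.

Changing one observation changes $\bar H$ by $O(\ln N/N)$. Deleting one lowers $\Delta$ by one if it is not a singleton, and there are at most $2\Delta$ such observations. The Efron–Stein inequality gives $\operatorname{Var}\bar H\le C\ln^2N/N$ and $\operatorname{Var}\Delta\le2E\Delta$.

For $t\ge2$, the event $1\le\Delta\le E\Delta/t$ is empty if $E\Delta<t$, and it has probability at most $8/t$ otherwise. Exclude it, together with the event $\bar H<E\bar H-1$. Since $w_0\ge\delta$, whenever $\Delta\ge1$ we then have
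$$
S(\mathbf q)\ge\ln(N/w_0)-\bar H-\ln t-C .
$$

On the other hand, Eq. (13) gives $B\le\sqrt2(1+2\delta L)$. As $0<\ln\Delta-\psi_0(\Delta)\le1/\Delta$, Eq. (23) yields $\widehat S=\ln(N/w_0)-w_0\bar H+O(1)$. Finally, $n(H_n-1)\le(n-1)H_n$ implies $\bar H\le1+\delta L$. We have proved the following.

**Corollary.** *For every $\mathbf q$ and every $t\ge2$, with probability at least $1-8/t-C\ln^2N/N$, either $\Delta=0$ or*
$$
\widehat S-S(\mathbf q)\le(1-w_0)\,\delta L+\ln t+C . \tag{26}
$$
*The first term on the right is at most $c_*(1+\ln N)$, where*
$$
c_*=\max_{0<w<1}(1-w)\left[1+\frac{(1-w)\ln(1-w)}w\right]\approx0.156 .
$$

The constant $c_*$ is exact. Let $w_*$ be the maximizer, and let $\delta_*\approx0.36$ be the value of the bracket there. Give one bin the probability $\delta_*$, and spread the rest evenly over $\lceil N\ln N\rceil$ bins. In probability, $\delta=\delta_*+O(1/\ln N)$ and $\bar H=\delta_*\ln N+O(1)$. Hence
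$$
\widehat S=(1-w_*\delta_*)\ln N+O(1),\qquad S(\mathbf q)=(1-\delta_*)\ln N+O(\ln\ln N),
$$
and the difference is $(c_*+o(1))\ln N$. Thus a single heavy bin is a second way for the method to fail. Unlike a long tail, it shows up in the data, through the size of $(1-w_0)\delta L$.

## 6 Conclusion

The closed form of Ref. [4] extends from two moments to the whole posterior, and from a few coincidences to every sample that has one. The posterior is a log-gamma law convolved with a Gaussian, up to an error $O(\ln N/N)$ whose order is optimal. A finite cardinality may be treated as infinite when $N^2/(\Delta K)$ is small, up to logarithmic factors. For an arbitrary distribution, and given a coincidence, the estimate can exceed the entropy by $(c_*+o(1))\ln N$ and, with high probability, by no more. We have not computed the absolute constants, and we leave open whether Pitman–Yor mixtures have a similar uniform closed form.
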